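# Uncontrollable Rewards and Hidden Exogenous States

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward generated by an exogenous Markov chain has the same distribution under every policy. This paper proves the converse and determines its cost. In a finite Markov Decision Process (MDP), every finite-valued signal whose distribution no policy can change is generated by a finite, possibly hidden, exogenous chain that drives the rest of the MDP. For MDPs with $n$ states, the number of exogenous states needed in the worst case is exactly the largest number of vertices of a polytope with $n$ facets. This number is $\Theta(\varphi^n/\sqrt n)$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. Two actions and binary rewards already force $\varphi^{n-o(n)}$ states, and approximate models still need exponentially many. In contrast, if only expected rewards must be explained, a single exogenous chain with $n$ states accounts for every state reward with policy-independent expectations in a communicating MDP.

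## 1 Introduction

An agent that cannot influence a quantity can often choose what to learn about it. Consider a factory that pays the daily price of electricity, which is low, medium, or high, independently from day to day. The factory may order a perfect forecast for one of the next $k$ days, and it may order another after that day has passed. This is an MDP with $3k+1$ states, which record the forecast currently held, if any. No policy affects the prices. Yet the state has no component that evolves on its own and generates them, because its whole content depends on what the factory chose to ask.

Trimponias and Dietterich (2023) study MDPs whose state splits into an endogenous part $E$ and an exogenous part $X$, with dynamics

$$P(E',X'\mid E,X,A)=P(X'\mid X)\,P(E'\mid E,X,A,X'). \tag{1}$$

They show that a reward term generated by $X$ can be removed without changing the optimal policies. They also observe that (1) is sufficient, but not necessary, for a variable to be beyond the agent's control.

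In our example, (1) can be restored by adding a hidden variable. Let $X$ be the list of the next $k$ prices, and let each forecast copy one entry. This takes $3^k$ exogenous states. We ask whether such a repair is always possible, and how many states it takes. Allowing infinitely many states would make the question easy, since $X$ could hold the entire future. A finite chain must instead decide in advance enough about the future to answer whatever the agent may ask, and it must do so forever without seeing the actions.

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 constructs the hidden chain, and Section 5 proves lower bounds on its size. Section 6 treats expected rewards. Our contributions are

- a proof that every uncontrollable signal in an $n$-state MDP, fully or partially observed, has a finite exogenous model;
- the exact worst-case size of that model for every $n$, namely $1,2,3,4,6,9,14,20,30,50,\dots$;
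- a lower bound with the same growth rate $\varphi$ for two actions and binary rewards, and an exponential lower bound for approximate models; and
- an $n$-state model for all state rewards with policy-independent expectations in a communicating MDP.

## 2 Prior Work

Dietterich, Trimponias, and Chen (2018) and Trimponias and Dietterich (2023) search for exogenous states that are functions of the observed state. Efroni et al. (2022), Sinclair et al. (2023), and Maran et al. (2026) assume an exogenous process and use it to learn faster. Levine et al. (2024) show that a decomposition, when it exists, need not be unique. We start from policy independence and derive the decomposition.

The closest representation theorem in reinforcement learning is due to Wan et al. (2024). They show that every discrete MDP can be driven by independent exogenous inputs. The reward in their representation still depends on the endogenous state and the action, whereas we require the exogenous chain to generate the signal by itself. Boyd et al. (2025) factor input-output processes into networks of transducers, whose memories need not be finite.

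Our upper bound builds on two existing ideas. Invariant polyhedral cones characterize hidden Markov processes (Heller, 1965). Sokolova and Woracek (2018) obtain such a cone by intersecting an invariant subspace with the nonnegative orthant, in order to relate equivalent weighted automata. Lemma 3 uses their device, followed by a normalization. Lemma 2 is the coupling of Diaconis and Fill (1990), related to Rogers and Pitman (1981), with actions and outputs added.

Lemma 1 is a form of the equivalence test of Tzeng (1992). Lemma 4 adapts the fooling-set method for automata (Birget, 1992), and Theorem 4 uses the entropy argument for random access codes (Ambainis et al., 2002). The linear algebra in Theorem 5 goes back to Halmos (1971). We know of no earlier determination of the size of an exogenous model. The main new ingredient is a construction that forces every vertex of an arbitrary polytope to have its own exogenous state.

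## 3 Definitions and Structural Properties

Let $\mathcal S$, $\mathcal A$, and $\mathcal Y$ be finite sets of states, actions, and signal values, with $|\mathcal S|=n$. The signal can be a reward, an additive term of a reward, or a set of state variables. The MDP is given by the matrices

$$M_y^a(s,s')=P(Y_t=y,\ S_{t+1}=s'\mid S_t=s,\ A_t=a).$$

A policy is any randomized rule for choosing $A_t$ from the history $\mathcal H_t=(S_0,A_0,Y_0,\dots,S_t)$. We write $[m]=\{1,\dots,m\}$ and $\mathbf 1$ for the all-ones column vector. For a subspace $L\subseteq\mathbb R^m$, we write $L_+$ for its cone of nonnegative vectors.

### 3.1 Uncontrollable Signals

**Definition 1 (Uncontrollable Signal).** The signal is *uncontrollable* if, for each starting state $s$, the law $P_s$ of $(Y_0,Y_1,\dots)$ is the same under all policies.

Fix an action $a_0$. For words $w$ over $\mathcal Y$, define $p_\emptyset=\mathbf 1$ and $p_{yw}=M_y^{a_0}p_w$. Thus $p_w(s)$ is the probability that the signal begins with $w$ when $a_0$ is always played. Let $V$ be the span of all the $p_w$.

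**Lemma 1 (Linear Test).** *The signal is uncontrollable if and only if $M_y^au=M_y^{a_0}u$ for all $a$, $y$, and $u\in V$.*

*Proof.* For necessity, compare always playing $a_0$ with playing $a$ once and $a_0$ thereafter. For sufficiency, we show by induction on $|w|$ that every policy gives $w$ probability $p_w(s)$. If the first action is $a$, the probability of $yw$ is $(M_y^ap_w)(s)=p_{yw}(s)$. ∎

The space $V$ is the smallest one that contains $\mathbf 1$ and is invariant under every $M_y^{a_0}$. The test therefore takes polynomially many arithmetic operations.

### 3.2 Exogenous Models

**Definition 2 (Exogenous Model).** An *exogenous mechanism* consists of a finite set $\mathcal X$, nonnegative matrices $Q_y$ on $\mathcal X$ whose sum is stochastic, a countable set $\mathcal E$, a kernel $K$, and a map $\psi:\mathcal E\times\mathcal X\to\mathcal S$. Given the entire past, with $(E_t,X_t,A_t)=(e,x,a)$, the next step has law

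$$P(Y_t=y,\ X_{t+1}=x',\ E_{t+1}=e')=Q_y(x,x')\,K(e'\mid e,x,a,y,x'). \tag{2}$$

The agent observes $S_t=\psi(E_t,X_t)$ and the signals. The mechanism is an *exogenous model* of the MDP if, for every $s$, some initial law of $(E_0,X_0)$ reproduces, under every policy, the law of the MDP's histories from $s$. Its *size* is $|\mathcal X|$.

Equation (2) is (1) with the signal counted as part of the exogenous transition. We will use two immediate consequences.

- **(E1)** The law of the process $(X_t,Y_t)_{t\ge0}$ does not depend on the policy.
- **(E2)** Given $\mathcal H_t$ and $X_t=x$, the future $(Y_t,Y_{t+1},\dots)$ has a law $q_x$ that depends only on $x$.

### 3.3 The Vertex Bound

Let $U(n)$ be the largest number of vertices of a polytope, of any dimension, with at most $n$ facets. It is also the largest number of extreme rays of a cone $L_+\subseteq\mathbb R^n$. Indeed, slicing $L_+$ by $\sum_i z_i=1$ gives such a polytope. Conversely, the slack vectors of such a polytope span a subspace $L$ for which $L_+$ is the cone over the polytope.

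The Upper Bound Theorem (McMullen, 1970) states that duals of cyclic polytopes have the most vertices for a given dimension and number of facets. It gives

$$U(n)=\max_{0\le d<n}\left[\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\right]=\Theta\!\left(\frac{\varphi^n}{\sqrt n}\right). \tag{3}$$

The estimate follows from Stirling's formula, since $\binom{n-j}{j}$ is largest near $j=(5-\sqrt5)n/10$.

## 4 Constructing an Exogenous Model

We first reduce the construction to a matrix identity, and then solve that identity.

**Lemma 2 (Coupling).** *Let $Q_y$ be as in Definition 2, and let $\Lambda$ be a stochastic $\mathcal S\times\mathcal X$ matrix with*

$$M_y^a\Lambda=\Lambda Q_y\qquad\text{for all }a,y. \tag{4}$$

*Then there is an exogenous model with $E_t=S_t$ in which $P(X_t=x\mid\mathcal H_t)=\Lambda(S_t,x)$. This also holds for countable $\mathcal S$.*

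*Proof.* Draw $X_0$ from $\Lambda(S_0,\cdot)$, and set

$$K(s'\mid s,x,a,y,x')=\frac{M_y^a(s,s')\,\Lambda(s',x')}{(\Lambda Q_y)(s,x')}.$$

By (4), the numerators sum over $s'$ to the denominator. Where both vanish, define $K$ arbitrarily.

Suppose that $X_t$ has law $\Lambda(s,\cdot)$ given a history ending in $s$. Conditioning also on $A_t=a$ does not change this law. The probability of $(y,x',s')$ is then

$$\sum_x\Lambda(s,x)\,Q_y(x,x')\,K(s'\mid s,x,a,y,x')=M_y^a(s,s')\,\Lambda(s',x').$$

Hence $(Y_t,S_{t+1})$ has the correct conditional law, and $X_{t+1}$ has law $\Lambda(S_{t+1},\cdot)$ given $\mathcal H_{t+1}$. The lemma follows by induction. ∎

**Lemma 3 (Intertwining).** *For any MDP there are a set $\mathcal X$ with $|\mathcal X|\le U(n)$, matrices $Q_y$ as in Definition 2, and a stochastic matrix $\Lambda$ with columns in $V$, such that $M_y^{a_0}\Lambda=\Lambda Q_y$ for all $y$.*

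*Proof.* Let $Z$ have one column for each extreme ray of $V_+$. There are at most $U(n)$ columns, and they generate $V_+$. Each $M_y^{a_0}$ is nonnegative and preserves $V$, so it preserves $V_+$. Hence $M_y^{a_0}Z=ZG_y$ for some nonnegative matrix $G_y$. The sum $G=\sum_yG_y$ need not be stochastic, so we normalize it.

The set $\Theta=\{\theta\ge0:Z\theta=\mathbf 1\}$ is convex and compact, and it is nonempty because $\mathbf 1\in V_+$. For $\theta\in\Theta$ we have $ZG\theta=\sum_yM_y^{a_0}\mathbf 1=\mathbf 1$, so $G$ maps $\Theta$ into itself. By Brouwer's theorem, $G\theta=\theta$ for some $\theta\in\Theta$. Let $\mathcal X$ be the support of $\theta$, and for $x,x'\in\mathcal X$ put

$$\Lambda(s,x)=Z(s,x)\,\theta_x,\qquad Q_y(x,x')=G_y(x,x')\,\theta_{x'}/\theta_x.$$

Both $\Lambda$ and $\sum_yQ_y$ are stochastic. If $x\notin\mathcal X$, then $(G\theta)_x=0$, so $G_y(x,x')=0$ for all $x'\in\mathcal X$. Therefore

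$$(M_y^{a_0}\Lambda)(s,x')=\sum_{x\in\mathcal X}Z(s,x)\,G_y(x,x')\,\theta_{x'}=(\Lambda Q_y)(s,x').\qquad∎$$

**Theorem 1 (Uncontrollable Signals Are Exogenous).** *A signal in an $n$-state MDP is uncontrollable if and only if it has an exogenous model. In that case it has one of size at most $U(n)$ with $E_t=S_t$.*

*Proof.* A signal with an exogenous model is uncontrollable by (E1). Conversely, take $\Lambda$ and $Q_y$ from Lemma 3. The columns of $\Lambda$ lie in $V$, so Lemma 1 gives (4) for every action. Now apply Lemma 2. ∎

The same bound holds under partial observation, where the hypothesis is weaker because fewer policies are available.

**Corollary 1 (Partial Observability).** *Suppose that the $n$ states are hidden, the initial law is fixed, and the agent sees only the signal and a finite-valued observation. If all its policies give the signal the same law, then the agent's experience has an exogenous model of size at most $U(n)$, with the observed history as endogenous state.*

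*Proof.* Write $M_y^a=\sum_oM_{y,o}^a$, where $o$ is the observation. Let $\eta$ be a reachable history, and let the row vector $b_\eta$ be the posterior law of the state. Consider the policy that replays the actions of $\eta$, then plays $a$ if $\eta$ has occurred and $a_0$ otherwise, and plays $a_0$ thereafter. The law of the signal does not depend on $a$. Hence $b_\eta M_y^ap_w=b_\eta M_y^{a_0}p_w$ for all $y$ and $w$.

With $\Lambda$ and $Q_y$ from Lemma 3, it follows that

$$\sum_oP(y,o\mid\eta,a)\;b_{\eta ayo}\Lambda=b_\eta M_y^a\Lambda=b_\eta\Lambda Q_y.$$

This is (4) for the MDP whose states are the reachable histories and the matrix whose rows are $b_\eta\Lambda$. Lemma 2 applies. ∎

## 5 The Number of Exogenous States

With a single action, we can take $X_t=S_t$, and $n$ states suffice. We now show that a choice of actions can force the full bound of Theorem 1. The lower bounds hold for every exogenous model, however large its endogenous state space.

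### 5.1 Separating Exogenous States

**Lemma 4 (Fooling Sets).** *Consider an uncontrollable signal and a fixed starting state. Let $w_1,\dots,w_N$ be words, and let $B_1,\dots,B_N$ be measurable sets of signal sequences. Assume that*

*(a) with positive probability, the signal begins with $w_i$ and continues with a sequence in $B_i$; and*

*(b) for all $i\ne j$, there is a policy under which every state $s$ that can be occupied immediately after $w_i$ satisfies $P_s(B_i)P_s(B_j)=0$.*

*Then every exogenous model has size at least $N$.*

*Proof.* By (a) and (E2), there is an $x_i$ with $q_{x_i}(B_i)>0$ such that the event "the signal begins with $w_i$, and $X_{|w_i|}=x_i$" has positive probability. By (E1), this is true under every policy.

Suppose that $x_i=x_j$ for some $i\ne j$, and run the policy from (b). With positive probability, the event above occurs together with $S_{|w_i|}=s$ for some $s$. By (E2), it can then continue in $B_i$, and it can also continue in $B_j$, each with positive probability. The model reproduces the MDP, so the Markov property of the MDP gives $P_s(B_i)>0$ and $P_s(B_j)>0$. This contradicts (b). ∎

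Choose a subspace $L\subseteq\mathbb R^m$ such that $L_+$ has $N=U(m)$ extreme rays. We may assume that no coordinate vanishes on all of $L_+$: replace $L$ by the span of $L_+$, and replace each zero coordinate by a copy of a nonzero one. Let $z^1,\dots,z^N$ generate the extreme rays, each with coordinate sum 1. For $h\in[N]$, let $F_h=\{i:z_i^h=0\}$.

The next lemma writes one linear functional in $m$ ways. Each way will become an action. The signal will depend only on the functional, while the agent's information will depend on how it is written.

**Lemma 5 (Equivalent Representations).** *There are $\kappa>0$ and nonnegative vectors $\alpha^{h,d}\in\mathbb R^m$, for $h\in[N]$ and $d\in[m]$, such that*

*(a) for all $z\in L$,*

$$\alpha^{h,d}\cdot z=\ell_h(z):=\sum_{i=1}^mz_i+\kappa\sum_{i\in F_h}z_i;$$

*(b) for all $v\ne h$, there is a $d$ with $\alpha_i^{h,d}\,z_i^h\,z_i^v=0$ for every $i$.*

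*Proof.* If $z\in L$ vanishes on $F_h$, then $z^h\pm\delta z\in L_+$ for small $\delta>0$. By extremality, $z$ is a multiple of $z^h$. Thus

$$\{z\in L:\ z_i=0\text{ for all }i\in F_h\}=\mathbb Rz^h. \tag{5}$$

Let $d\notin F_h$. The functional $z\mapsto\sum_iz_i-z_d/z_d^h$ vanishes at $z^h$. By (5), it agrees on $L$ with some linear combination $\sum_{i\in F_h}c_i^{h,d}z_i$. Choose $\kappa>0$ larger than all the numbers $|c_i^{h,d}|$. Put $\alpha_d^{h,d}=1/z_d^h$, put $\alpha_i^{h,d}=\kappa+c_i^{h,d}$ for $i\in F_h$, and set the other entries to zero. For $d\in F_h$, let $\alpha^{h,d}$ be the coefficient vector of $\ell_h$. This proves (a).

For (b), equation (5) applied to $v$ shows that $z^h$ does not vanish on $F_v$. Choose $d$ with $z_d^v=0<z_d^h$. Then $\alpha^{h,d}$ is supported on $F_h\cup\{d\}\subseteq F_h\cup F_v$. ∎

### 5.2 The Exact Worst Case

**Theorem 2 (Exact Worst Case).** *For every $n$, there is an MDP with $n$ states, $n$ actions, and an uncontrollable signal whose smallest exogenous model has size exactly $U(n)$.*

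*Proof.* Apply Lemma 5 with $m=n$. Let $\mathcal S=\mathcal A=[n]$ and $\mathcal Y=[N]\times[N]$. The vector $\bar z=\sum_vz^v$ is strictly positive. Put $\rho=\sum_h\ell_h(\bar z)$, and define

$$M_{(v,h)}^a(s,s')=\frac{z_s^v}{\bar z_s}\cdot\frac{\alpha_{s'}^{h,a}\,\bar z_{s'}}{\rho}.$$

The first factor sums to 1 over $v$. By Lemma 5(a), the second sums to 1 over $(h,s')$. So this is an MDP.

For $z\in L$, let $z/\bar z$ denote the coordinatewise quotient. Lemma 5(a) gives

$$M_{(v,h)}^a\,(z/\bar z)=\frac{\ell_h(z)}{\rho}\;(z^v/\bar z). \tag{6}$$

The space $\{z/\bar z:z\in L\}$ contains $\mathbf 1$ and is invariant, so it contains $V$. The right side of (6) does not depend on $a$. By Lemma 1, the signal is uncontrollable.

Start in a state $s_0$ with $z_{s_0}^1>0$. For $h\in[N]$, let $w_h$ be the one-letter word $(1,h)$. Let $B_h$ be the set of sequences whose first letter has first entry $h$, so that $P_s(B_h)=z_s^h/\bar z_s$.

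Condition (a) of Lemma 4 follows from (6) with $z=z^h$, because $\ell_h(z^h)=1$. For condition (b), let $v\ne h$ and play the action $d$ from Lemma 5(b). Every state $s$ reached after $w_h$ has $\alpha_s^{h,d}>0$, and hence $P_s(B_h)P_s(B_v)=0$. Every model therefore has size at least $N=U(n)$. Theorem 1 gives equality. ∎

### 5.3 Two Actions and Binary Rewards

The MDP in Theorem 2 has exponentially many signal values, so its own description is exponentially long. The next theorem shows that the growth rate does not depend on this.

**Theorem 3 (Binary Rewards).** *There are MDPs with $n$ states, two actions, and an uncontrollable reward in $\{0,1\}$ for which every exogenous model has size at least*

$$\varphi^{\,n-O(n\log\log n/\log n)}.$$

The proof is in Appendix A. It places $k$ copies of a small cone $L_+\subseteq\mathbb R^m$ along a delay line, and lets the agent apply Lemma 5 at one position of its choice. The MDP then has about $km$ states, while the exogenous chain needs $U(m)^k$.

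### 5.4 Approximate Models

Fooling sets can rely on rare events. We now show that exponential size remains necessary when a constant error is allowed.

The *forecast MDP* formalizes the example of Section 1. It has signals $\{0,1,2\}$, actions $[k]$, an idle state $c$, and states $(j,y)$ for $j\in[k]$ and $y\in\{0,1,2\}$. State $(1,y)$ emits $y$ and moves to $c$. Every other state emits an independent uniform signal. For $j\ge2$, state $(j,y)$ moves to $(j-1,y)$. Under action $j$, state $c$ moves to $(j,y)$ with $y$ uniform.

By induction on word length, the signals from $c$ are independent and uniform under every policy. The same holds from $(j,y)$, except that the $j$th signal equals $y$. So the signal is uncontrollable. Below, entropies are in bits and $H_2$ is the binary entropy function.

**Theorem 4 (Approximate Models).** *Let $0\le\epsilon\le1/2$, and consider an exogenous mechanism with a fixed initial law. Suppose that, under each constant policy, its law of $(S_1,Y_1,\dots,Y_k)$ is within total variation distance $\epsilon$ of that in the forecast MDP started at $c$. Then*

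$$\log_2|\mathcal X|\ \ge\ k\big[(1-\epsilon)\log_23-H_2(\epsilon)-\epsilon\big]-1.$$

*Proof.* By (E1), the law of $(X_1,Y_1,\dots,Y_k)$ is the same under all policies. Under the constant policy $j$, the state $S_1$ predicts $Y_j$ with error probability at most $\epsilon$. By (E2), $S_1$ and $Y_j$ are independent given $X_1$. Data processing and Fano's inequality give

$$H(Y_j\mid X_1)\le H(Y_j\mid S_1)\le H_2(\epsilon)+\epsilon.$$

The word $(Y_1,\dots,Y_k)$ can be coupled to a uniform word so that they differ with probability at most $\epsilon$. Fano's inequality then gives $H(Y_1,\dots,Y_k)\ge(1-\epsilon)k\log_23-1$. Finally,

$$\log_2|\mathcal X|\ge I(X_1;Y_1,\dots,Y_k)\ge H(Y_1,\dots,Y_k)-\sum_{j=1}^kH(Y_j\mid X_1).\qquad∎$$

Since $n=3k+1$, the base of this bound tends to $3^{1/3}\approx1.442$ as $\epsilon\to0$.

## 6 Expected Rewards

Removing a term from the Bellman equation requires only that its expectations be independent of the policy. Let $\mathcal R$ be the space of functions $r:\mathcal S\to\mathbb R$ such that $\mathbb E_s^\pi[r(S_t)]$ is independent of $\pi$ for all $s$ and $t$. For any positive discount factor, these are exactly the state rewards whose value is policy independent at every horizon.

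In this section the signal is constant, and we drop it from the notation. Let $\bar M$ be the average of the transition matrices $M^a$. The MDP is *communicating* if $\bar M$ is irreducible.

**Theorem 5 (One Chain for All Expected Rewards).** *Every communicating MDP has an exogenous model of size $n$, with $Q=\bar M$, that has the following property. A function $r$ belongs to $\mathcal R$ if and only if there is an $m_{exo}:\mathcal X\to\mathbb R$ with*

$$r(S_t)=\mathbb E[m_{exo}(X_t)\mid\mathcal H_t]$$

*for all starting states, policies, and times.*

*Proof.* Let $r\in\mathcal R$. Taking $t=1$ shows that $M^ar=\bar Mr$ for all $a$. Hence $\mathbb E_s^\pi[(\bar Mr)(S_t)]=\mathbb E_s^\pi[r(S_{t+1})]$, and so $\bar Mr\in\mathcal R$.

Let the row vector $\mu>0$ be the stationary law of $\bar M$. The space $\mathcal R_0=\{r\in\mathcal R:\mu r=0\}$ is invariant under $\bar M$, and $\mathcal R=\mathbb R\mathbf 1\oplus\mathcal R_0$.

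We construct a matrix $B$ that commutes with $\bar M$ and has range $\mathcal R_0$. If $\mathcal R_0=\{0\}$, take $B=0$. Otherwise, let the columns of $J$ be a basis of $\mathcal R_0$, and write $\bar MJ=JT$. Every real square matrix is similar to its transpose. So there are invertible $C$ and $D$ with $TC=CT^\top$ and $\bar M^\top D=D\bar M$. The matrix $B=JCJ^\top D$ has range $\mathcal R_0$, and

$$\bar MB=JTCJ^\top D=JCT^\top J^\top D=JCJ^\top\bar M^\top D=B\bar M.$$

The vector $B\mathbf 1$ is fixed by $\bar M$, so it is constant. It lies in $\mathcal R_0$, so it is zero. Therefore $\Lambda=\mathbf 1\mu+\delta B$ is stochastic for small $\delta>0$. Its range is $\mathcal R$, and thus

$$M^a\Lambda=\bar M\Lambda=\Lambda\bar M.$$

Lemma 2 gives a model in which $\mathbb E[m_{exo}(X_t)\mid\mathcal H_t]=(\Lambda m_{exo})(S_t)$. The functions $\Lambda m_{exo}$ are exactly the elements of $\mathcal R$. ∎

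## 7 Discussion

### 7.1 What a Hidden Exogenous State Assumes

In a finite MDP, the assumption that a signal comes from some finite hidden exogenous chain has no observable consequence beyond policy independence. This makes the assumption easy to test, by Lemma 1, even when the chain is too large to write down.

The assumption that the exogenous state is a function of the observed state is much stronger, because such a function takes at most $n$ values. In the MDPs of Theorem 3, the entire reward is removable. Yet for large $n$, no linear or nonlinear map of the state gives an exogenous model of it.

### 7.2 Combining Signals

Theorem 5 supplies one chain for all of $\mathcal R$. There is no such chain for all uncontrollable signals. If $Y^1$ is a fair bit and $Y^2=Y^1\oplus A$, then each signal is uncontrollable, but the pair is not. Theorem 1, applied to a tuple, shows that several signals share an exogenous model exactly when they are jointly uncontrollable.

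This one-time-pad example also shows that the union theorem of Trimponias and Dietterich (their Theorem 3) must be read as a statement about a fixed graph. If the two bits are stored as state variables, each alone satisfies (1), while their union does not.

## 8 Limitations

Our results concern known, finite MDPs and give no sample complexity bounds. In Theorem 5, the range of $m_{exo}$ can be much larger than that of $r$.

Two growth rates remain undetermined. First, for approximate models with small error over short horizons, our bounds place the base between $3^{1/3}$ and $\varphi$ as the error tends to zero. Second, Theorems 2 and 3 use rewards attached to transitions. Suppose instead that the signal must be a coordinate of the next state. Recording the last reward doubles the state space of Theorem 3, so the base then lies between $\sqrt\varphi$ and $\varphi$.

## 9 Concluding Remarks

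Once exogenous states may be hidden, the two-step factorization (1) explains every uncontrollable signal in a finite MDP. Explaining the distribution of the signal takes exactly $U(n)=\Theta(\varphi^n/\sqrt n)$ states in the worst case. Explaining expected rewards in a communicating MDP takes at most $n$. The gap arises because the agent can choose what to learn about the future, and the exogenous chain must be ready for every choice.

## Appendix A. Proof of Theorem 3

We prove the following explicit form of the theorem.

**Claim.** *Let $m\ge2$, $k\ge1$, and $N=U(m)$. There is an MDP with $km+2(m+1)(N+1)+2$ states, two actions, and an uncontrollable binary signal, for which every exogenous model has size at least $N^k$.*

To deduce Theorem 3 for large $n$, take $m=\lfloor\frac12\log_\varphi n\rfloor$, take $k$ as large as $n$ states allow, and pad with absorbing states that emit 0. By (3), $(m+1)(N+1)=O(\sqrt n\log n)$ and $\log_\varphi N=m-O(\log m)$. Hence $k\log_\varphi N=n-O(n\log\log n/\log n)$.

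We first build a system with nonnegative weights in place of probabilities. We then encode it in binary, normalize it, and apply Lemma 4. Throughout, $L$, $z^h$, $F_h$, $\kappa$, and $\alpha^{h,d}$ are as in Lemma 5.

### A.1 A Weighted System

The letters are $\Sigma=[N]\cup\{\#\}$, and we set $z^\#=z^1$. The controls are $d\in\{0,\dots,m\}$. The states are $b$, $g$, $c$, and $(j,i)$ for $j\in[k+1]$ and $i\in[m]$. The table lists the transitions. All other weights are zero.

| From | Letter | Control | To (weight) |
|---|---|---|---|
| $c$ | any | any | $c$ (1) |
| $(j,i)$, $j\ge2$ | any | any | $(j-1,i)$ (1) |
| $(1,i)$ | $\sigma\in\Sigma$ | any | $c$ ($z_i^\sigma$) |
| $g$ | $h\in[N]$ | any | $g$ (1); each $(k+1,i)$ with $i\in F_h$ ($\kappa$) |
| $b$ | $h\in[N]$ | $0$ | $b$ (1); each $(k+1,i)$ with $i\in F_h$ ($\kappa$) |
| $b$ | $h\in[N]$ | $d\ge1$ | $g$ (1); each $(k+1,i)$ ($\alpha_i^{h,d}$) |
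| $b$ | $\#$ | any | $c$ (1) |

Write $W_\sigma^d$ for these matrices. Define final weights by $f(b)=f(c)=1$, $f(g)=0$, and $f(j,i)=z_i^\#$. The *value* of a word $\sigma_1\cdots\sigma_t$ is the vector $W_{\sigma_1}^{d_1}\cdots W_{\sigma_t}^{d_t}f$.

We show that values do not depend on the controls. Consider the space of vectors $u$ satisfying

$$u(b)=u(g)+u(c),\qquad u(j,\cdot)\in L\ \text{ and }\ \sum_iu(j,i)=u(c)\ \text{ for all }j. \tag{7}$$

It contains $f$. Let $u$ satisfy (7), and put $u'=W_\sigma^du$. Then $u'(c)=u(c)$, $u'(1,\cdot)=u(c)z^\sigma$, and $u'(j,\cdot)=u(j-1,\cdot)$ for $j\ge2$.

If $\sigma=\#$, then $u'(g)=0$ and $u'(b)=u(c)$. If $\sigma=h\in[N]$, put $\Delta=\kappa\sum_{i\in F_h}u(k+1,i)$, so that $u'(g)=u(g)+\Delta$. Control 0 gives $u'(b)=u(b)+\Delta$. By Lemma 5(a), every other control gives

$$u'(b)=u(g)+\ell_h\big(u(k+1,\cdot)\big)=u(g)+u(c)+\Delta,$$

which is the same number. In all cases, $u'$ satisfies (7) and does not depend on $d$. The assertion follows by induction.

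Every state gives some word a positive value. For $b$ and $c$, take the empty word. For $(j,i)$, repeat $j$ times a letter $v$ with $z_i^v>0$. Finally, $g$ leads to some $(k+1,i)$, because $N\ge2$ and (5) make each $F_h$ nonempty.

### A.2 Binary Encoding

Identify $\Sigma$ with the integers modulo $N+1$. A block $0^\ell1$ stands for the letter $\ell\bmod(N+1)$. Only $b$, $g$, and the states $(1,i)$ have transitions that depend on the letter. Give each of them a *letter counter* modulo $N+1$. Only $b$ has transitions that depend on the control. Give it also a *control counter* modulo $m+1$. The actions are now $a\in\{0,1\}$.

- On the bit 0, the system stays in its underlying state with weight 1. Its letter counter, if any, increases by 1. Its control counter, if any, increases by $a$.
- On the bit 1, the system makes the transitions in the table, using the letter and control shown by its counters. The counters of the new state are zero.

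Final weights are those of the underlying states. The number of states is

$$km+1+(m+1)(N+1)+(m+1)(N+1).$$

Fix a starting state and a sequence of actions. The value of a binary word equals the old value of the decoded word under some sequence of controls. Here trailing zeros are ignored, and the first letter is shifted by the initial letter counter. The decoded word does not depend on the actions, so neither does the value.

Write $u_w$ for the value of the binary word $w$, and $\widetilde W_y^a$ for the new matrices. We have shown that

$$u_\emptyset=f,\qquad \widetilde W_y^au_w=u_{yw}\quad\text{for all }a,y,w. \tag{8}$$

Any letter can be produced from any counter value, so each state still gives some word a positive value.

### A.3 Normalization

The entries of $u_w$ grow at most exponentially in $|w|$. For small $\lambda>0$, the series $\zeta=\sum_w\lambda^{|w|}u_w$ therefore converges to a strictly positive vector. By (8), $\zeta=f+\lambda\sum_y\widetilde W_y^a\zeta$ for each $a$.

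Add an absorbing state $\bot$ that always emits 0. For the other states, define

$$M_y^a(s,s')=\lambda\,\widetilde W_y^a(s,s')\,\frac{\zeta(s')}{\zeta(s)},\qquad M_1^a(s,\bot)=\frac{f(s)}{\zeta(s)},\qquad M_0^a(s,\bot)=0.$$

This is an MDP with the number of states in the Claim.

By (8) and induction on $|w|$, every policy started at $s\ne\bot$ emits $w$ and then enters $\bot$ with probability $\lambda^{|w|}u_w(s)/\zeta(s)$. These probabilities sum to 1. The resulting signal sequence is $w10^\infty$, which determines $w$. Hence the signal is uncontrollable, and

$$P_s(\{w10^\infty\})>0\iff u_w(s)>0\qquad(s\ne\bot). \tag{9}$$

### A.4 The Fooling Set

For each letter, fix a block with at least $m$ zeros. Write $\langle\cdot\rangle$ for the resulting encoding of words. Start at $b$ with zero counters. For $v=v_1\cdots v_k\in[N]^k$, put

$$w_v=\langle v\rangle,\qquad B_v=\{\langle\#v\rangle10^\infty\}.$$

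The word $v\#v$ has positive value at $b$, through the path that stays at $b$ until $\#$ and then stays at $c$. By (9), condition (a) of Lemma 4 holds.

For condition (b), let $v'\ne v$. Choose $j^*$ with $v'_{j^*}\ne v_{j^*}$. Let $d$ be given by Lemma 5(b) for $h=v_{j^*}$ and the other index $v'_{j^*}$. Consider the fixed action sequence that plays 1 at the times of the first $d$ zeros in block $j^*$ of $w_v$, and 0 at all other times. Along $w_v$, it applies control $d$ to letter $j^*$ and control 0 to every other letter.

After $w_v$, the MDP cannot be at $b$ or $c$. Its counters are zero, and it is at $\bot$, at $g$, or at a state $(j+1,i)$ with $j\in[k]$, having entered the delay line on letter $v_j$. Both $\bot$ and $g$ give $B_v$ probability zero, the latter because $g$ has no transition on $\#$.

At $(j+1,i)$, the words $\#v$ and $\#v'$ have values $z_i^{v_j}$ and $z_i^{v'_j}$. There are two cases.

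- If $j\ne j^*$, the table shows that $i\in F_{v_j}$, so $z_i^{v_j}=0$.
- If $j=j^*$, the line was entered from $b$ under control $d$, so $\alpha_i^{v_j,d}>0$. Lemma 5(b) gives $z_i^{v_j}z_i^{v'_j}=0$.

By (9), every state $s$ that can be occupied after $w_v$ satisfies $P_s(B_v)P_s(B_{v'})=0$. Lemma 4 now shows that every exogenous model has at least $N^k$ states. ∎
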